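# The Complexity of Grokking: Universal Computation on the Zero-Loss Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a network has memorized its training set, weight decay moves it along the zero-loss manifold in the direction of steepest norm decrease. One would like to use this local law to predict whether the network will generalize. We prove that this prediction problem is PSPACE-hard for ordinary two-layer ReLU networks trained from a standard random initialization.

We encode any polynomial-space computation in a dataset with linearly independent inputs. The network memorizes the dataset and enters a plateau. Its error on a test example then drops to zero, after a time of order $1/\lambda$, exactly when the computation accepts. One dataset serves every sufficiently small weight decay $\lambda$ and every width up to an exponential bound. For finite-precision gradient descent, the problem is PSPACE-complete. Consequently, unless the polynomial hierarchy collapses, the trained predictor is not described by minimizing any efficiently computable complexity measure, even one that depends on the data and the initialization.

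## 1 Introduction

Much of deep learning theory replaces a training process by a description of its result: the interpolant of least norm, the classifier of largest margin, or the most efficient circuit. Such descriptions let us reason about generalization without following the trajectory.

Grokking, in which generalization arrives long after memorization (Power et al., 2022), seems well suited to this approach. Musat (2025) and Boursier, Pesme and Dragomir (2025) show that, for small weight decay, the phase after memorization is gradient descent on the weight norm within the zero-loss set. Related accounts use stationary points of the norm (Lyu et al., 2024) or competition between circuits (Varma et al., 2023). Other work tries to forecast grokking in advance (Notsawo et al., 2023; Jeong et al., 2026).

It is known that training can miss the global minimum of the regularized loss (Boursier, Bowditch et al., 2025). This leaves open the hope that some better principle describes the outcome. We show that, in the worst case, no efficient principle does, under a standard complexity assumption. The proof follows Musat's proposal to isolate one component of the network. Our component is a single neuron, and its isolated dynamics can run a computer.

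## 2 Our Contributions

We address two questions.

**Q1.** Can we predict whether norm minimization on the zero-loss manifold will lead to generalization?

**Q2.** Can its outcome be characterized without reference to the trajectory?

We answer **Q1** in Section 4 by showing that the outcome can encode any polynomial-space computation. Section 5 builds the computation inside one neuron. Section 6 builds a dataset that makes a randomly initialized network carry it out. We answer **Q2** in Section 7.

**Closest Work.** Chatziafratis, Roughgarden and Wang (2019) prove PSPACE-hardness for *online* gradient descent, where individual updates on a designed sequence of examples execute the computation. Abbe and Sandon (2020) emulate learning algorithms using a designed architecture and initialization. We use full-batch training, a standard architecture and a random initialization. To our knowledge, PSPACE-hardness was not known in this setting, with or without the requirement that the data be memorized first. Hardness of finding a global minimum (Bertschinger et al., 2023) or some stationary point (Fearnley et al., 2023) concerns different problems. Razin and Cohen (2020) and Vardi and Shamir (2021) exclude certain data-independent regularizers for training without weight decay.

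Several ingredients have predecessors. Šíma and Orponen (2003) showed that continuous-time symmetric Hopfield networks can simulate space-bounded computation. We borrow their use of a clock and of separated weight scales, which also recalls Klee and Minty (1972). Our clock iterates the tent map, as in Telgarsky (2016). The first stage of training is an instance of early alignment (Maennel et al., 2018). Our residual equation is a form of the known kernel equation under weight decay (Lewkowycz and Gur-Ari, 2020; Kim, 2027).

## 3 Intuitions from Toy Models

### 3.1 Memorization Leaves a Force Behind

Minimizing $\frac12(w-1)^2+\frac\lambda2w^2$ leaves a residual close to $\lambda$. This is small, but it acts for a time of order $1/\lambda$.

Suppose that some heavy neurons fit the labels and hold the residuals at $r_i\approx\lambda\gamma_i$. A much lighter neuron barely affects the residuals, so it climbs the fixed landscape $\sum_i\gamma_i\sigma(w\cdot x_i)$. By choosing the data, we choose this landscape.

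### 3.2 A Clock from One Slow Weight

Gradient ascent in $z'$ on
$$-z'-2\sigma(2z-1-z')-2\sigma(1-2z-z')$$
makes $z'$ follow $|2z-1|$. Chain $n$ such variables. While the first moves once from $0$ to $1$, the last sweeps the unit interval $2^n$ times.

### 3.3 Copying a Bit in One Direction

Let $p,q\in[-1,1]$ represent bits, let $z\in[0,1]$ be the clock, and consider
$$\sigma\big(2q+10(p-1)+24(z-\tfrac12)-3\big).$$
If $p=1$ and the clock is high, this term pushes $q$ upward. It also pushes $p$, but only toward its present value. If $p=-1$ or the clock is low, the term is off. Information therefore passes from $p$ to $q$ without corrupting $p$.

## 4 Post-Memorization Dynamics

### 4.1 Architecture

Let $\sigma(z)=\max(z,0)$ and $\theta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^d$. We train both layers of
$$f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad
\mathcal L_\lambda=\frac12\sum_i r_i^2+\frac\lambda2\|\theta\|^2,\qquad r_i=y_i-f_\theta(x_i).$$

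### 4.2 Theoretical Setup

One definition will cover both gradient flow and its discretizations.

**Definition 4.1 (Trajectory).** An *$\iota$-trajectory* is an absolutely continuous curve satisfying, almost everywhere,
$$\dot\theta_j=\Big(\sum_i r_i\sigma(w_j\cdot x_i),\ \ a_j\sum_i r_is_{ij}x_i\Big)-\lambda\theta_j+\mathcal E_j,\qquad \|\mathcal E_j\|\le\iota\lambda\|\theta_j\|.$$
The measurable gates $s_{ij}\in[0,1]$ must equal $\sigma'(w_j\cdot x_i)$ whenever $|w_j\cdot x_i|>\iota\|\theta_j\|\|x_i\|$. In that case we call the gate *on* or *off*.

Every solution of the Clarke gradient flow $\dot\theta\in-\partial\mathcal L_\lambda$ is a $0$-trajectory. We never use uniqueness. For a trajectory defined on a bounded interval, our statements apply to the times in that interval.

**Definition 4.2 (Machine).** A *machine* is a map $\Phi:\{\pm1\}^n\to\{\pm1\}^n$ with a start state $\zeta^0$. Each output $\Phi_g$ depends on a set $S_g$ of at most $\Delta$ bits. We require that $\zeta^0_1=-1$, and that $\Phi_1(\zeta)=1$ whenever $\zeta_1=1$. The machine *accepts* if the first bit of some iterate of $\zeta^0$ equals $1$. Otherwise it *rejects*.

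For a suitable constant $\Delta$, which we now fix, acceptance is PSPACE-complete. Indeed, take a one-tape polynomial-space Turing machine for a PSPACE-complete language, and let it signal acceptance at its leftmost cell. Encode each cell, including any head state, with a constant number of bits. Use one extra bit to record acceptance.

**Assumption 4.3 (Initialization).** The width satisfies $2\le m\le2^n$. At time zero, every neuron satisfies
$$\|\theta_j\|\le2^{4n},\qquad |a_j+w_{j1}|\ge2^{-4n},\qquad |w_{j2}|\ge2^{-4n}.$$
The numbers $a_j+w_{j1}$ do not all have the same sign.

Suppose that $d=O(n)$ and that the weights are independent, centered, and Gaussian or uniform, with standard deviations in $[2^{-n},1]$. This includes the usual initialization schemes. The relevant densities are at most $2^n$, so a union bound and Markov's inequality give Assumption 4.3 with probability at least $1-2^{1-m}-O(2^{-n})$.

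### 4.3 Universality

**Theorem 4.4 (Universality of Grokking).** *From a machine with $n$ bits, one can compute in polynomial time an integer $B=2^{O(n^2)}$, a rational training set, and a test example $(x_*,0)$. There are $O(n)$ training inputs, which are linearly independent in dimension $O(n)$. They satisfy $B^{-1}\le\|x_i\|\le B$ and $|y_i|\le B$. One training example is $(x_+,1)$, and $\|x_*\|\le7\|x_+\|$.*

*Let $0<\lambda\le B^{-2}$ and $\iota\le B^{-1}$. Every $\iota$-trajectory satisfying Assumption 4.3 has the following properties.*

1. ***Memorization.*** *For all $t\ge B$, we have $\|r(t)\|\le B(e^{-t/B}+\lambda)$.*
2. ***Plateau.*** *For $B\le t\le1/(4\lambda)$, we have $|f_{\theta(t)}(x_*)-1|\le2^{-n}$.*
3. ***Outcome.*** *If the machine rejects, the plateau bound holds for all $t\ge B$. If it accepts, then $f_{\theta(t)}(x_*)=0$ for all $t\ge30/\lambda$.*
4. ***Size.*** *We have $\|\theta(t)\|\le B$ at all times, and $\|\theta_j(t)\|\ge B^{-1}$ for all $j$ and all $t\le31/\lambda$.*

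*Proof sketch.* Early training sorts the neurons into a heavy group and a light group. The heavy group fits most of the labels and holds their residuals at prescribed values. Each light neuron then simulates the machine. On acceptance it switches on one more training example and rotates by a constant angle, which corrects the test prediction. Appendices A–C give the full proof. ∎

**Remark 4.5.** The dataset does not depend on $\lambda$, the width or the initialization. The clock starts only after time $1/(4\lambda)$. As $\lambda\to0$, the computation therefore takes place with residuals of order $\lambda$, in the regime of norm minimization on the zero-loss manifold.

## 5 Isolated Dynamics of One Neuron

**Definition 5.1 (Program).** A *program* is a function $U(v)=\sum_{i=1}^N\gamma_i\sigma(u_i\cdot v+b_i)$, together with an output coordinate $v_{\rm out}=v\cdot e_{\rm out}$, a threshold $\ell>0$ and a tolerance $\delta>0$.

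**Definition 5.2 (Run).** A *run* is an absolutely continuous curve $v$ on $[0,\tau_1]$ with $\|v(0)\|\le\delta$ and $v_{\rm out}\le7\ell/4$ throughout, such that almost everywhere
$$v'=\sum_i\gamma_is_iu_i-\chi v+\varphi\,e_{\rm out}+\mathcal E .$$
The time-dependent coefficients are arbitrary, subject to:

- $s_i\in[0,1]$, with $s_i=\sigma'(u_i\cdot v+b_i)$ whenever $|u_i\cdot v+b_i|>\delta$;
- $0\le\chi\le1.05$ and $\|\mathcal E\|\le\delta$;
- $\varphi\ge0$, with $\varphi=0$ whenever $v_{\rm out}\le\ell/3$.

The term $\varphi$ stands for the training example that switches on at acceptance.

**Theorem 5.3 (One Neuron Computes).** *From a machine one can compute in polynomial time a program on $\mathbb R^{3n+2}$, with $N=O(n)$ terms and rational parameters of $O(n^2)$ bits, such that every run satisfies:*

1. *$|v_{\rm out}(\tau)|\le\ell/4$ for $\tau\le5/4$;*
2. *if the machine rejects, this bound holds for all $\tau$;*
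3. *if the machine accepts, then $\tau_1\le19$.*

*Proof sketch.* A slowly increasing timer drives the clock of Section 3.2. Two registers alternately apply $\Phi$ to each other, using terms like the one in Section 3.3. Separated scales make the force of each stage on the preceding stage negligible. The full proof is in Appendix A. ∎

## 6 Two-Layer Networks

### 6.1 Setup

Fix the program of Theorem 5.3. Let $K=2^{O(n^2)}$ be an integer bounding $2^{4n}$, $N$, $1/\delta$, $1/\ell$ and all $\|u_i\|,|b_i|,|\gamma_i|$.

In this section and in Appendices B and C, $O(\cdot)$ hides a fixed power of $K$. We put $\xi=K^{-C_0}$, where the absolute integer $C_0$ is large compared with all these powers. Define
$$\nu=\xi^3,\quad \varepsilon=\xi^5,\quad \kappa=\xi^6,\quad \omega=\varepsilon^2\nu^2=\xi^{16},\quad \mu=\xi^{40},\quad \sigma_0=\xi^{200}.$$
We work in units where the initialization is multiplied by $\sigma_0$, and we assume $\lambda,\iota\le\xi^{40}$. Appendix C ends by undoing this change of units.

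### 6.2 Dataset

The input space is $\mathbb R^3\oplus\mathbb R^{3n+2}\oplus\mathbb R^{N+3}$. The first summand has basis $e_1,e_2,e_3$. The second is the space of the program. The third has basis $e'_i$ and gives each example below a private coordinate. The two groups of neurons will align with the nearly opposite unit vectors
$$e_+=e_1,\qquad e_-=\frac{-(1-\xi^4)e_1+2\xi^2e_3}{1+\xi^4}.$$

Define vectors $\bar x_i$ and numbers $\Gamma_i$ as follows. They satisfy $\sum_i\Gamma_i\bar x_i=0$.

| Role | $i$ | $\bar x_i$ | $\Gamma_i$ |
|---|---|---|---|
| program | $1,\dots,N$ | $u_i+\kappa b_ie_++\nu e_3$ | $\kappa\gamma_i$ |
| trigger | $N+1$ | $e_{\rm out}-\kappa\ell e_++\nu e_3$ | $1/4$ |
| balance | $N+2$ | $e_-+\sum_{k\le N+1}\Gamma_k\bar x_k$ | $-1$ |
| balance | $N+3$ | $e_-$ | $1$ |

For these indices put $x_i=\varepsilon(\bar x_i+\nu e_i')$ and $c_i=x_i\cdot e_-$. Let $\tilde e=e_--\sum_{i\ge1}c_i(x_i-c_ie_-)$, and add three *anchors*:
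$$x_{-1}=\tfrac35\tilde e+\tfrac45\xi e_2,\qquad x_0=\tfrac45\tilde e-\tfrac35\xi e_2,\qquad x_+=e_+/\sqrt\mu .$$

Let $X$ have rows $x_i$ for $i\in I=\{-1,0,\dots,N+3\}$. Put $c=Xe_-$ and $\Gamma_{-1}=\Gamma_0=0$. The labels and the test input are
$$y_I=-c+\frac\omega\varepsilon\Gamma,\qquad y_+=\sqrt\mu,\qquad x_*=\frac{e_+-6e_{\rm out}}{\sqrt\mu}.$$

**Lemma 6.1 (Spectrum).** *Let $G=XX^\top$ and $e'_\Gamma=\sum_{i\ge1}\Gamma_ie'_i$. Then*
$$X^\top c=\|c\|^2e_-,\quad X^\top\Gamma=\varepsilon\nu e'_\Gamma,\quad c\perp\Gamma,\quad Gc=\|c\|^2c,\quad G\Gamma=\omega\Gamma,\quad G\succeq\omega\,\mathrm{Id}.$$
*Also $\|c\|^2=1+O(\varepsilon^2)$, and $\varepsilon\xi^5\le c_i=O(\varepsilon)$ for $i\ge1$. All training inputs are linearly independent.*

*Proof.* An orthogonal change of rows replaces $x_{-1},x_0$ by $\tilde e,\xi e_2$. The row $\xi e_2$ is orthogonal to the other rows and to $e_\pm$, and $\xi^2\ge\omega$, so we may discard it. For the remaining rows,
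$$t_0\tilde e+\sum_{i\ge1}t_ix_i=\Big(t_0+\sum t_ic_i\Big)e_-+\sum(t_i-t_0c_i)(x_i-c_ie_-).$$
The $e_-$ component and the private components show that the squared norm is at least
$$\Big(t_0+\sum t_ic_i\Big)^2+\omega\sum(t_i-t_0c_i)^2\ \ge\ \omega\Big(t_0^2+\sum t_i^2\Big).$$
The identity also gives the formula for $X^\top c$. It shows that a combination with no private component is parallel to $e_-$, so $e_+$ lies outside the row space.

The formula for $X^\top\Gamma$ follows from $\sum\Gamma_i\bar x_i=0$. It implies $c\cdot\Gamma=0$, hence $Xe'_\Gamma=\varepsilon\nu\Gamma$, and the eigenvector identities follow. Finally, $\bar x_i\cdot e_-=2\xi^5+O(\xi^6)$ for $i\le N+1$, and it is $1+O(\xi)$ for the two balance examples. ∎

### 6.3 Alignment and Memorization

We describe the residuals by scalars $\rho_+,\rho_-,\psi$ and a vector $r_\perp$ orthogonal to $c$ and $\Gamma$:
$$r_+x_+=\rho_+e_+,\qquad r_I=-\rho_-\frac c{\|c\|^2}+\frac\psi\varepsilon\Gamma+r_\perp. \tag{1}$$
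The scalar $\psi$ is the strength with which the program acts. Split the neurons into $J_+$ (light) and $J_-$ (heavy) by the initial sign of $a_j+w_{j1}$. Write $\hat w_j=w_j/|a_j|$.

**Proposition 6.2 (Alignment).** *At some time $T\le600\log(1/\xi)$, we have $\pm a_j>0$ for $j\in J_\pm$, and*
$$\max_{J_-}\|\hat w_j-e_-\|\le\xi^2\omega,\qquad \max_{J_+}\|\hat w_j-e_+\|\le\xi^8,$$
$$|\rho_+|+|\rho_-|+|\psi-\omega|+\|r_\perp\|=O(\xi^3\omega).$$

*Proof sketch.* At first only the anchors matter, and together they create an almost linear landscape. This sorts the neurons and erases their initial directions. Each group then grows logistically. See Appendix B. ∎

For $t\ge T$, define
$$\bar\psi=\omega e^{-\omega(t-T)}+\lambda,\qquad h=\omega e^{-\omega(t-T)/4}+\lambda.$$

**Proposition 6.3 (Prescribed Residuals).** *For all $t\ge T$,*
$$\psi=\bar\psi+O(\xi h),\qquad \rho_-=\lambda+O(\xi h),\qquad \|r_\perp\|=O(\xi^3h),\qquad|\rho_+|\le2h.$$

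*Proof sketch.* The heavy neurons act as a linear network, and their labels lie in the span of two eigenvectors of $G$. The light neurons are too small to disturb this. See Appendix C. ∎

The program thus runs in the time variable $\tau=\int_T^t\bar\psi$. Fitting the data supplies one unit of this time. Weight decay supplies all the rest.

## 7 Limits of Effective Theories

An instance $\mathcal I$ of the problem **GROKKING** consists of rational training data, a test example $(x_*,y_*)$, initial weights, $\lambda$, a step size $\eta$, a number of steps in binary, and a precision $b$ in unary. We run full-batch gradient descent with $\sigma'(0)=0$. After each step, the weights are rounded to $b$ binary places and clipped to $[-2^b,2^b]$. The question is whether the final weights $\theta_{\mathcal I}$ satisfy $|f_{\theta_{\mathcal I}}(x_*)-y_*|<1/2$.

**Theorem 7.1 (Completeness).** *GROKKING is PSPACE-complete.*

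*Proof.* Storing the weights and a step counter takes polynomial space.

For hardness, use the data of Theorem 4.4 and any initialization of polynomial size that satisfies Assumption 4.3. Take $\lambda=B^{-2}$, $\eta=B^{-C}$, $2^{-b}\le\eta^2$, and $30/(\lambda\eta)$ steps. Interpolate the iterates linearly.

Suppose the interpolation is a $B^{-1}$-trajectory up to some step. Property 4 then holds at that step. During the next step, each neuron moves by at most $B^{C_1}\eta\|\theta_j\|$ and each residual by at most $B^{C_1}\eta$, where $C_1$ does not depend on $C$. Use the gates from the start of the step. The velocity error, including rounding, is at most $B^{C_2}\eta\|\theta_j\|$, where $C_2$ also does not depend on $C$. For large $C$, the new segment satisfies Definition 4.1 and no clipping occurs. By induction, Theorem 4.4 applies to the entire computation. ∎

Sufficiently sharp softplus activations also produce only the errors allowed in Definition 4.1 up to time $30/\lambda$, again by property 4. Smoothing the network therefore does not remove the phenomenon.

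In the next statement, $\theta$ ranges over the $b$-bit grid. Call $\theta$ *faithful* if $|f_\theta(x_*)-f_{\theta_{\mathcal I}}(x_*)|\le1/4$.

**Corollary 7.2 (No Efficient Selection Principle).**

1. *Suppose a polynomial-time condition on $(\mathcal I,\theta)$ always holds at $\theta_{\mathcal I}$ and holds only at faithful $\theta$. Then $\mathrm{NP}=\mathrm{PSPACE}$.*
2. *Suppose a rational-valued polynomial-time function $\Omega(\mathcal I,\theta)$ has only faithful minimizers, for every $\mathcal I$. Then $\mathrm P^{\mathrm{NP}}=\mathrm{PSPACE}$.*

*Proof.* On the instances above, with $n\ge3$, a faithful $\theta$ has $f_\theta(x_*)<1/2$ exactly when the machine accepts. In the first case, guess such a $\theta$ and check the condition. In the second, find a minimizer by binary search with an NP oracle and evaluate it. ∎

The function $\Omega$ may combine the training loss with norms, sharpness, kernel alignment, distance from initialization, or any other efficiently computable quantity.

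## 8 Conclusion

Norm minimization on the zero-loss manifold is a simple local rule, yet it can carry out any polynomial-space computation in a randomly initialized two-layer network. An efficient theory of its outcome must therefore restrict the data or the training regime. Overparameterization, linearly independent inputs and random initialization are not enough.

**Limitations.** This is a worst-case result. The test example is chosen by the reduction, and the data involve exponentially different scales. The neurons that rotate carry an exponentially small share of the total norm. We do not claim that modular addition or natural datasets are hard to predict. We treat the squared loss with both layers trained, and do not analyze Musat's approximation in which the readout is solved exactly. For exact gradient flow we prove hardness only, not membership in PSPACE.

## A Proof of Theorem 5.3 (One Neuron Computes)

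### A.1 The Program

There is a timer $z_0$ at level $0$ and a clock variable $z_k$ at each level $1\le k\le n+1$. Two registers $p,q\in\mathbb R^n$ form level $n+2$. The nominal initial values are
$$z_0=z_1=0,\qquad z_2=\dots=z_{n+1}=1,\qquad p=q=\zeta^0.$$

Let $Q=O(n)$ be the number of pairs $(g,\pi)$ with $g\le n$ and $\pi\in\{\pm1\}^{S_g}$. Put
$$R=10^4Q2^n,\qquad W=12Q+2,\qquad \ell=R^{-(n+2)},\qquad \delta=\frac{(4R)^{-(n+2)}}{100\Delta}.$$
A variable at level $k$ equals its nominal initial value plus $R^k$ times the corresponding coordinate of $v$. The output coordinate is that of $p_1$, so $v_{\rm out}=\ell(p_1+1)$.

Set $Z_1^+=z_0-4$ and $Z_1^-=0$. For $k\ge2$, set $Z_k^\pm=\pm(2z_{k-1}-1)$. Define
$$L_{g\pi}(p,q,z)=2\Phi_g(\pi)q_g+10\sum_{l\in S_g}(\pi_lp_l-1)+24(z-\tfrac12)-3,$$
and
$$\begin{aligned}
U_0&=1.2\,\sigma(z_0+1)+4.8\,\sigma(z_0-1)-7\sigma(z_0-5),\\
U_k&=-\sigma(z_k+1)-2\sigma(Z_k^+-z_k)-2\sigma(Z_k^--z_k)\qquad(1\le k\le n+1),\\
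U_{n+2}&=\sum_{x\in\{p_g,q_g:\,g\le n\}}\big[\sigma(x)+\sigma(-x)-W\sigma(x-1)-W\sigma(-x-1)\big]\\
&\quad+\sum_{g,\pi}\big[\sigma(L_{g\pi}(p,q,z_{n+1}))+\sigma(L_{g\pi}(q,p,1-z_{n+1}))\big].
\end{aligned}$$
In $U_{n+2}$, we call $\sigma(x)+\sigma(-x)$ the *latch*, the terms with coefficient $W$ the *walls*, and the remaining terms the *write terms*. The program is
$$U=U_0+\sum_{k=1}^{n+2}R^{1-2k}U_k.$$

Write $\partial$ for derivatives computed with the gates $s_i$. The program gives a variable $x$ at level $k$ the velocity $R^{2k}\partial_xU$. Its own level contributes $R\,\partial_xU_k$, or $\partial_xU_0$ if $k=0$. The next level contributes at most $48Q/R<0.005$. The error $\mathcal E$ contributes at most $R^{n+2}\delta<0.005$. Hence
$$|z_0'-\partial_{z_0}U_0+\chi z_0|\le0.01,\qquad |x'-R\,\partial_xU_k|\le3\quad(k\ge1). \tag{2}$$
The second bound holds while $|x|\le1.1$. The variable $p_1$ may also receive an upward push from $\varphi$, but only when $p_1>-2/3$.

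We will repeatedly use that an absolutely continuous function cannot cross a level near which its derivative points strictly the other way.

### A.2 The Timer

By (2), we have $z_0'\ge0.1$ on $[-\delta,1+\delta]$ and $z_0'\ge0.5$ on $(1+\delta,5-\delta)$. Above $5+\delta$ we have $z_0'<0$. Thus $z_0$ increases strictly to $5-\delta$ before time $19$, and then stays in $[5-\delta,5+\delta]$. Throughout, $|z_0'|\le7$.

Also $z_0'\le1.22$ below $1-\delta$, and $z_0'\le6.02$ everywhere. Reaching $4$ therefore takes time at least $0.99/1.22+3/6.02>5/4$.

### A.3 The Clock

Define ideal values $\bar z_1=\min(1,\max(z_0-4,0))$ and $\bar z_{k+1}=|2\bar z_k-1|$. They lie in $[0,1]$ and satisfy $|\bar z_k'|\le7\cdot2^n$. Let $\delta_k=4^kR^{n+2}\delta$.

We show by induction on $k$ that $|z_k-\bar z_k|\le\delta_k$ at all times. This holds at time zero. By the induction hypothesis, or by $z_0\le5+\delta$ when $k=1$, the target $\max Z_k^\pm$ is within $2\delta_{k-1}$ of $\bar z_k$.

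- Near $z_k=\bar z_k+\delta_k$, both terms involving $Z_k^\pm$ are off. Thus $z_k'\le-R+3$.
- Near $z_k=\bar z_k-\delta_k$, at least one of them is on. Thus $z_k'\ge R-3$.

Since $R-3>7\cdot2^n$, the claim follows. Put $\bar\delta=\delta_{n+1}=1/(400\Delta)$.

Cut time at the $2^n$ moments when $\bar z_{n+1}=1/2$. They all occur after time $5/4$ and before time $19$. They separate *beats* numbered $0,\dots,2^n$, and the clock is high in the even beats. Every completed beat contains an interval of length at least $2^{-n}/28$ on which $|\bar z_{n+1}-1/2|\ge1/4$.

### A.4 The Registers

Apart from the walls, the terms of $\partial_xU_{n+2}$ have total size at most $1+12Q=W-1$. All register coordinates therefore stay in $[-1-\bar\delta,1+\bar\delta]$. For $p_1$, the upper bound follows from the definition of a run.

Say that $p$ *stores* $\zeta$ if $\zeta_gp_g\ge1-\bar\delta$ for all $g$, and likewise for $q$. Since $(26+10\Delta)\bar\delta<1/2$, the form $L_{g\pi}(p,q,z_{n+1})$ is:

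- below $-1/2$ if $\bar z_{n+1}\le1/2$;
- below $-8$ if $p$ stores a state that disagrees with $\pi$;
- above $1/2$ if $p$ stores a state that agrees with $\pi$ and $\bar z_{n+1}\ge3/4$.

Suppose $p$ stores $\zeta$ at the start of an even beat. The terms that write into $p$ are off throughout the beat. Near $\zeta_lp_l=1-\bar\delta$, the walls of $p_l$ are off and its latch pushes in the direction $\zeta_l$. Every write term that is not off agrees with $\zeta$, so it cannot push the other way. Hence $p$ stores $\zeta$ for the whole beat.

The only write term that can act on $q_g$ pushes in the direction $\Phi_g(\zeta)$. While $\bar z_{n+1}\ge3/4$ it is on, and its force $2$ exceeds the latch force, which is at most $1$. So $\Phi_g(\zeta)q_g$ increases at speed at least $R-3$ until it reaches $1-\bar\delta$. There is enough time, because $(R-3)2^{-n}/28>3$. Once $q_g$ has the correct value, the latch keeps it there for the rest of the beat. This also applies if the value was correct at the start.

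Odd beats are symmetric. By induction, beat $k$ writes $\Phi^{k+1}(\zeta^0)$. As long as the values written into $p_1$ are $-1$, we have $|p_1+1|\le\bar\delta$ and $\varphi=0$. This proves statements 1 and 2.

If the machine accepts, it does so within $2^n$ steps. Some odd beat $k\le2^n-1$ is then the first to write $+1$ into $p_1$. The push $\varphi$ only speeds up this write, so $p_1$ would exceed $3/4$ during that beat. The run must therefore end before time $19$. ∎

## B Proof of Proposition 6.2 (Alignment)

### B.1 Basic Identities

For $a_j\ne0$, put $F_j=\operatorname{sign}(a_j)\sum_ir_is_{ij}x_i$ and $\Lambda_j=F_j\cdot\hat w_j$. While $\|\hat w_j\|\le2$, Definition 4.1 gives
$$\dot{\hat w}_j=F_j-\Lambda_j\hat w_j+\mathrm{err},\qquad \frac d{dt}\log|a_j|=\Lambda_j-\lambda+\mathrm{err}, \tag{3}$$
$$\frac d{dt}(|a_j|w_j)=a_j^2\big(F_j+(\Lambda_j-2\lambda)\hat w_j+\mathrm{err}\big). \tag{4}$$
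Here $\mathrm{err}=O(\iota)\big(\lambda+\sum_i|r_i|\|x_i\|\big)$.

Let $e$ be a unit vector and $D=\hat w_j-e$, with $\|D\|\le1/2$. Then
$$e-(e\cdot\hat w_j)\hat w_j=-D-(e\cdot D)(e+D).$$
If $F_j=\varrho e+F'$, it follows that for any $\varrho_0\ge0$,
$$\frac d{dt}\|D\|\le\Big(-\frac{\varrho_0}2+3|\varrho-\varrho_0|\Big)\|D\|+O(\|F'\|)+\mathrm{err}. \tag{5}$$

Call the network *sorted* if $\pm a_j>0$ on $J_\pm$ and:

- every heavy neuron is on for all $i\in I$ and off for $x_+$;
- every light neuron is on for $x_+$ and off for $i\in\{-1,0,N+2,N+3\}$.

Define
$$\beta=\sum_{J_-}|a_j|w_j,\qquad P_-=\beta\cdot e_-,\qquad P_+=\frac1\mu\sum_{J_+}a_jw_j\cdot e_+.$$
Let $f^+\in\mathbb R^I$ be the output of the light neurons. In a sorted network, Lemma 6.1 and (1) give
$$\rho_+=1-P_+,\qquad r_I=y_I+X\beta-f^+,\qquad \rho_-=\|c\|^2(1-P_-)+c\cdot f^+. \tag{6}$$
All heavy neurons feel the same force,
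$$F=-X^\top r_I=\rho_-e_--\nu\psi e'_\Gamma-X^\top r_\perp. \tag{7}$$
Write $\hat x=x_{N+1}/\varepsilon$ and $s_j=s_{N+1,j}$ for the trigger and its gate. A light neuron feels
$$F_j=\rho_+e_++\frac{\psi s_j}4\hat x+\kappa\psi\sum_{i=1}^N\gamma_is_{ij}u_i+O\big(\xi^9|\psi|+\xi^{10}|\rho_-|+\xi^5\|r_\perp\|\big). \tag{8}$$

### B.2 Separating the Two Groups

Put $T_0=3\log(200K^2)$ and $T_1=T_0+40\log(1/\xi)$. While $\|\theta\|^2\le\xi\mu$, we have $\sum_i|r_i|\|x_i\|=2+O(\xi)$, so each $\|\theta_j\|$ grows at rate at most $3$. Hence $\|\theta\|=O(\sigma_0)$ on $[0,T_0]$ and $\|\theta\|=O(\xi^{80})$ on $[0,T_1]$. On the latter interval, $r_ix_i=y_ix_i+O(\xi^{120})$ for every example.

Fix a neuron and drop its index. On $[0,T_0]$,
$$\dot a=w_1+O(\xi\sigma_0),\qquad \dot w=kae_1+O(\xi\sigma_0),\qquad k=s_++\tfrac9{25}s_{-1}+\tfrac{16}{25}s_0.$$
In particular, $|w_2|\ge\sigma_0/(2K)$ throughout.

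At least one anchor is always on. Indeed, if $x_+$ is not on, then $w\cdot\tilde e\ge-O(\xi^2\sigma_0)$. The $e_2$ component then switches on $x_{-1}$ or $x_0$, according to the sign of $w_2$. Thus $1/3\le k\le2$. Moreover, $k=1$ unless $w_1=O(\xi\sigma_0)$. It follows that
$$\frac d{dt}(a\pm w_1)=\pm k(a\pm w_1)+O(\xi\sigma_0).$$

The sign of $a+w_1$ is therefore preserved, and $|a+w_1|\ge\sigma_0/(2K)$ throughout. At time $T_0$,
$$|a+w_1|\ge100K\sigma_0,\qquad |a-w_1|\le2K\sigma_0,\qquad\|w-w_1e_1\|\le2K\sigma_0.$$
So every $j\in J_\pm$ has $\pm a_j\ge49K\sigma_0$ and $\|\hat w_j-e_\pm\|\le1/10$.

### B.3 Alignment

Let $D_\pm=\max_{J_\pm}\|\hat w_j-e_\pm\|$. On $[T_0,T_1]$, while $D_\pm\le1/5$, the anchor gates are fixed and $F_j=e_\pm+O(\varepsilon^2)$. By (5), this condition persists, and $D_\pm=O(\xi^{10})$ on the second half of the interval.

Since $c_i\ge\varepsilon\xi^5$, the network is sorted on that second half. There,
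$$F=-X^\top y_I+O(\xi^{120})=\|c\|^2e_-+O(\xi^3\omega).$$
Another application of (5) gives $D_-(T_1)=O(\xi^3\omega)$. The $|a_j|$ increase on $[T_0,T_1]$, so $\sigma_0^2\le P_\pm(T_1)\le1/2$.

### B.4 Growth

Put $T=T_1+500\log(1/\xi)$. Consider the maximal subinterval of $[T_1,T]$, starting at $T_1$, on which
$$D_-\le\xi^2\omega,\qquad D_+\le\xi^8,\qquad P_\pm\le2. \tag{9}$$
On this interval the network is sorted, the trigger is off for all light neurons, and $f^+=O(\mu)$.

The rows of $X$ have components of size $O(\xi)$ orthogonal to $e_-$. Hence $X\beta=P_-c+O(\xi^3\omega)$, and (6) gives
$$|\psi-\omega|+\|r_\perp\|=O(\xi^3\omega).$$
By (7) and (8),
$$F=\rho_-e_-+O(\xi^3\omega),\qquad F_j=\rho_+e_++O(\varepsilon^2|\rho_-|+\xi^3\omega)\quad(j\in J_+).$$
Summing (4) yields
$$\dot P_-=P_-\big[(2+O(\xi))(1-P_-)+O(\xi^3\omega)\big],$$
$$\dot P_+=P_+\big[(2+O(\xi))(1-P_+)+O(\varepsilon^2|\rho_-|+\xi^3\omega)\big].$$

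Thus $P_\pm\le1+O(\varepsilon^2)$ and $\rho_\pm\ge-O(\varepsilon^2)$. Applying (5) with $\varrho_0=\max(\rho_\pm,0)$ gives
$$D_-=O(\xi^3\omega\log(1/\xi)),\qquad D_+=O(\xi^{10}\log(1/\xi)).$$
All inequalities in (9) are therefore strict, so they hold up to time $T$.

Both $P_\pm$ grow at rate at least $0.9$ until they reach $1/2$. This takes time at most $450\log(1/\xi)$. After that, $|1-P_\pm|$ contracts at rate at least $0.9$, up to the displayed errors. Within a further time $25\log(1/\xi)$ we have $\rho_-=O(\xi^3\omega)$, and this bound persists. Within another $25\log(1/\xi)$, the same holds for $\rho_+$. ∎

## C Proof of Proposition 6.3 and Theorem 4.4 (Universality of Grokking)

### C.1 A Continuity Argument

Put $T'=T+\xi/\lambda$. We have $h\le2\omega$, $|\dot h|\le\omega h/4$ and $\int_T^{T'}h\le5$. For $t\ge T'$, we have $\lambda\le\bar\psi\le h\le(1+\xi)\lambda$.

We use two comparison facts for a nonnegative absolutely continuous function $x$ and a constant $\eta\ge0$.

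**(F1)** If $\dot x\le-kx+k\eta h$ with $k\ge\omega/2$, and $x(T)\le2\eta h(T)$, then $x\le2\eta h$. Indeed, $2\eta h$ is a supersolution.

**(F2)** If $\dot x\le(-\lambda/2+O(\xi h))x+\eta h$, then $x\le2x(T)+16\eta$. Indeed, the integrating factor from $s$ to $t$ is at most $2e^{-\lambda(t-s)/4}$.

For a light neuron, write $\alpha_j=\hat w_j\cdot e_+$ and $o_j=\hat w_j\cdot e_{\rm out}$. Define
$$\Pi w=w-(w\cdot e_+)e_+-(w\cdot e_{\rm out})(e_{\rm out}+\nu e_3+\nu e'_{N+1}).$$
This linear map annihilates $e_+$ and $\hat x$. Consider the following conditions.

**(H1)** $|\rho_\pm|\le2h$, $|\psi|\le2h$ and $\|r_\perp\|\le\xi^2h$.

**(H2)** For $j,k\in J_-$ and $i\ge1$,
$$\|\hat w_j-e_-\|\le\xi,\qquad\|\hat w_j-\hat w_k\|\le\xi\omega,\qquad\hat w_j\cdot x_i\ge\varepsilon\xi^5/8.$$

**(H3)** For $j\in J_+$,
$$\big|\|\hat w_j\|-1\big|\le\xi,\qquad\|\Pi\hat w_j\|\le\xi^5,\qquad|o_j|\le1/2,$$
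and $|o_j|\le\kappa\ell/2$ if $t\le T'$.

They hold strictly at time $T$, by Proposition 6.2. We assume them on an interval starting at $T$ and show that they remain strict there. They then hold at all times.

We first record their immediate consequences. By (3), no $a_j$ vanishes. We have $\alpha_j^2=1-o_j^2+O(\xi)$, so $\alpha_j\ge0.86$ by continuity. The network is therefore sorted. From (1) and (6),
$$\sum_i|r_i|\|x_i\|=O(h),\qquad \sum_{J_+}\|\theta_j\|^2\le3\mu,\qquad A:=\sum_{J_-}a_j^2=1+O(\xi).$$
Consequently $f^+=O(\mu)$, $\dot f^+=O(\mu h)$ and $\mathrm{err}=O(\iota h)$.

Finally, for a light neuron,
$$\hat w_j\cdot\hat x=(1+2\nu^2)o_j-\kappa\ell\alpha_j+O(\xi^8).$$
Its trigger is thus off when $o_j\le\kappa\ell/2$, and on when $o_j\ge5\kappa\ell/4$.

### C.2 The Heavy Neurons

By (7), $F=\rho_-e_-+O(\xi^2h)$. Let $\bar w=\beta/A$, the average of the heavy directions with weights $a_j^2$. Put
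$$\Theta=\bar w\cdot F-2\lambda=\rho_--2\lambda+O(\xi h).$$
Sum (4) and expand around $\bar w$. The terms linear in $\hat w_j-\bar w$ cancel, so
$$\dot\beta=AF+\Theta\beta+O(\xi^2\omega^2h).$$
With (6), this gives
$$\dot r_I=-AGr_I+\Theta(r_I-y_I)+O(\xi^2\omega^2h). \tag{10}$$

We project (10) using Lemma 6.1. Along $c$,
$$\dot\rho_-=-A\|c\|^2\rho_--\Theta(\|c\|^2-\rho_-)+O(\xi^2\omega^2h)=-2(\rho_--\lambda)+O(\xi h).$$
By (F1), $\rho_-=\lambda+O(\xi h)$. Hence $\Theta=-\lambda+O(\xi h)$, which is $O(\xi\omega)$.

Along $\Gamma$, and on the orthogonal complement of $c$ and $\Gamma$, we obtain
$$\dot\psi=-A\omega\psi+\Theta(\psi-\omega)+O(\xi^2\omega^2h)=-\omega(\psi-\lambda)+O(\xi\omega h),$$
$$\frac d{dt}\|r_\perp\|\le-\frac\omega2\|r_\perp\|+O(\xi^2\omega^2h).$$
By (F1), $\psi=\bar\psi+O(\xi h)$ and $\|r_\perp\|=O(\xi^3h)$.

We now improve (H2). Inequality (5) with $\varrho_0=\lambda$, followed by (F2), gives $\|\hat w_j-e_-\|=O(\xi^2)$. For $D=\hat w_j-\hat w_k$, equation (3) gives
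$$\dot D=-(F\cdot\hat w_j)D-(F\cdot D)\hat w_k+\mathrm{err}=-\lambda(\mathrm{Id}+e_-e_-^\top)D+O(\xi h\|D\|)+\mathrm{err}.$$
So $\|D\|=O(\xi^2\omega)$ by (F2). Finally, (1) and (6) give, for $i\ge1$,
$$\beta\cdot x_i=c_i(1+O(\omega))+O(\varepsilon\xi^6)\ge\varepsilon\xi^5/2.$$
Together with the bound on $D$, this implies $\hat w_j\cdot x_i\ge\varepsilon\xi^5/4$.

### C.3 The Light Neurons

The error term in (8) is now $O(\xi^2\kappa h)$. In particular,
$$\Lambda_j=\rho_+\alpha_j+\tfrac14\psi s_jo_j+O(\xi h).$$
Summing (4) gives
$$\dot\rho_+=-\sum_{J_+}\frac{a_j^2\alpha_j}\mu\Big[\rho_+\Big(\alpha_j+\frac1{\alpha_j}\Big)+\frac{\psi s_jo_j}4-2\lambda\Big]+O(\xi h). \tag{11}$$
The weights in this sum are positive and add up to $1-\rho_+$.

For $t\le T'$, all $s_j$ vanish and $\alpha_j=1+O(\xi)$. By (F1), $\rho_+=\lambda+O(\xi h)$.

For $t\ge T'$, we have $\psi=\lambda(1+O(\xi))$, $\alpha_j+1/\alpha_j\in[2,2.03]$ and $s_jo_j\in[0,1/2]$. Each bracket in (11) is at least $0.1\lambda$ when $\rho_+=1.05\lambda$, and at most $-0.04\lambda$ when $\rho_+=0.9\lambda$. Hence
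$$0.9\lambda\le\rho_+\le1.05\lambda\qquad(t\ge T').$$
This completes the improvement of (H1). It also shows that $\Lambda_j\ge\lambda/2-O(\xi h)$ at all times.

From (3),
$$\frac d{dt}(\|\hat w_j\|^2-1)=-2\Lambda_j(\|\hat w_j\|^2-1)+\mathrm{err},\qquad \frac d{dt}\Pi\hat w_j=-\Lambda_j\Pi\hat w_j+O(\kappa h).$$
By (F2), $\|\hat w_j\|=1+O(\xi^8)$ and $\Pi\hat w_j=O(\kappa)$. When $o_j<0$, the trigger is off and $\dot o_j=-\Lambda_jo_j+O(\kappa h)$. Applying (F2) to the negative part gives $o_j\ge-O(\kappa)$.

For $t\ge T'$,
$$\dot o_j=\tfrac14\lambda s_j(1-o_j^2)-\rho_+\alpha_jo_j+O(\xi\lambda). \tag{12}$$
This is negative near $o_j=1/2$. All of (H3) is now strict, except possibly its last condition.

### C.4 Each Light Neuron Executes a Run

Fix $j\in J_+$. Say that it *fires* when $o_j$ first reaches $3\kappa\ell/2$. Until then, the estimates above give $\hat w_j=e_++O(\kappa)$.

Let $v$ be the program component of $\hat w_j$, divided by $\kappa$. Before firing, $v=O(1)$ and
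$$\frac{\hat w_j\cdot x_i}{\varepsilon\kappa}=u_i\cdot v+b_i+O(\xi)\qquad(1\le i\le N).$$
Also $\|v(T)\|\le\xi^2$. Put $\bar\Lambda=\lambda$ before $T'$ and $\bar\Lambda=\rho_+$ afterwards. Equations (3) and (8) give
$$\dot v=\bar\psi\sum_i\gamma_is_{ij}u_i-\bar\Lambda v+\frac{\psi s_j}{4\kappa}e_{\rm out}+\mathcal E,\qquad \mathcal E=O(\xi h).$$

Define
$$\tilde v=v-\int_T^{\min(t,T')}\mathcal E,\qquad \tau=\int_T^t\bar\psi=1-e^{-\omega(t-T)}+\lambda(t-T).$$
Then $\tilde v=v+O(\xi)$. Until the neuron fires, $\tilde v$ is a run in the time variable $\tau$, for the following reasons.

- Its initial value, its gate tolerance and its velocity error are $O(\xi)<\delta$.
- Its decay coefficient is $\chi=\bar\Lambda/\bar\psi\in[0,1.05]$.
- Its push $\varphi=\psi s_j/(4\kappa\bar\psi)$ is nonnegative, since $s_j=0$ before $T'$ and $\psi>0$ afterwards.
- The push vanishes when $\tilde v_{\rm out}\le\ell/3$, since the trigger is then off.
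- Its output satisfies $\tilde v_{\rm out}\le3\ell/2+O(\xi)<7\ell/4$.

Since $\tau(T')\le1+\xi$, Theorem 5.3 gives $|o_j|\le\kappa(\ell/4+O(\xi))$ for $t\le T'$. This improves the last condition of (H3). The continuity argument is complete, and Proposition 6.3 follows. ∎

### C.5 The Test Prediction

The heavy neurons are off at $x_*$ for all $t\ge T$. As long as no light neuron has fired,
$$f_\theta(x_*)=\frac1{\sqrt\mu}\sum_{J_+}a_j^2(\alpha_j-6o_j)=\sqrt\mu\,(1+O(\xi)).$$
By Theorem 5.3, no neuron fires before time $T+1/(4\lambda)$. If the machine rejects, no neuron ever fires.

If the machine accepts, every light neuron fires by time $T+19/\lambda$. For $5\kappa\ell/4\le o_j\le1/5$, its trigger is on, and (12) gives
$$\dot o_j\ge(0.24-0.21-O(\xi))\lambda\ge\lambda/40.$$
So $o_j$ reaches $1/5$ within a further time $8/\lambda$, and never falls below that value. From then on $\alpha_j-6o_j<0$. Hence $f_\theta(x_*)=0$ for all $t\ge30/\lambda$.

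For the size bounds, the estimates above give $\|\theta\|=O(1)$ at all times. On $[0,T_0]$, we have $\|\theta_j\|\ge\sigma_0/(4K)$. By (3), the derivative of $\log|a_j|$ is at least $-1$ on $[T_0,T]$ and at least $-2h$ afterwards. Thus $\|\theta_j\|$ is bounded below by a fixed power of $\xi$ up to time $31/\lambda$.

### C.6 Restoring the Units

The reduction outputs the examples
$$\Big(\frac{\sigma_0^2}{\sqrt\mu}\,x_i,\ \frac{y_i}{\sqrt\mu}\Big)$$
and scales $x_*$ in the same way. Put $S=\sigma_0^2/\mu$.

Let $\theta(t)$ be an $\iota$-trajectory for these data, with weight decay $\lambda$. By homogeneity, $\sigma_0\theta(t/S)$ is an $\iota$-trajectory for the data of Section 6.2, with weight decay $\lambda/S$. The product of time and weight decay is unchanged. The predictions of $\theta$ on the output data are those analyzed above, divided by $\sqrt\mu$.

Proposition 6.3 gives property 1, and Section C.5 gives properties 2–4, once $B$ is a sufficiently large fixed power of $1/\xi$. Lemma 6.1 gives linear independence. All data are explicit rational numbers computable in polynomial time. This proves Theorem 4.4. ∎
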